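# A Short Proof of the Falsification Theorem for Observational Studies under Right-Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Demirel et al. (2024) test the validity of an observational study against a randomized trial when outcomes are right-censored. Their main theorem states that a censoring-doubly-robust signal has conditional mean zero, and so supports a kernel test, under either conditionally independent or global censoring. We give a short, self-contained proof. For independent censoring, we write the error of the signal as one integral whose integrand depends only on the event time and whose integrator depends only on the censoring time. Double robustness follows by averaging over one or the other. For global censoring, the two studies apply the same function to identically distributed data. The proof needs no densities, hazards, martingales, or finite time horizon.

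## 1 INTRODUCTION

An observational study (OS) supports causal conclusions only under assumptions that its own data cannot confirm. If a randomized controlled trial (RCT) covers the same kinds of patients, those assumptions have a testable consequence: the studies must agree on the conditional average treatment effect (CATE). Hussain et al. (2023) express this agreement as $\mathbb E[\psi\mid X]=0$ for a patient-level signal $\psi$. They test it with the maximum moment restriction (MMR) statistic of Muandet et al. (2020).

Demirel et al. (2024) extend the test to censored event times through a censoring-doubly-robust (CDR) signal. Their main result consists of their Theorems 2–4. It gives the moment restriction under two censoring mechanisms, together with the limit laws of the test statistic.

Their proof has three parts. The independent case imports the double robustness theorem of Rubin and van der Laan (2007). The global case first shows that the nuisance functions agree across studies, and then transfers the three terms of the signal one at a time. The limit laws are imported from Hussain et al. (2023).

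**Our Contributions** We prove the whole result without either import and without the lemmas of Demirel et al. Two observations shorten the argument. First, the three terms of the signal come from a single weight process, and this process has constant mean when the censoring model is correct (Section 3.1). Second, global censoring forces equality of *joint laws*, so the form of the signal does not matter (Section 3.2). We never compute the expectation of any of the three terms separately. The proof of the limit laws is classical and is included for completeness. Table 1 matches the statements.

| Demirel et al. (2024) | Here | Argument |
|---|---|---|
| Lemma 1, Theorems 1–2, Proposition 1 | Lemma 1, Theorem 1 | One identity and Fubini's theorem |
| Theorem 3 | Theorem 2 | Classical U-statistic argument |
| Theorems 4–5 | Theorem 3 | Equality of joint laws |

*Table 1: Correspondence with the original results.*

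## 2 NOTATION AND BACKGROUND

**Notation** A patient has covariates $X$, treatment $A\in\{0,1\}$, and study label $S$, which is $0$ in the RCT and $1$ in the OS. The event time $Y$, potential outcomes $Y(a)$, and censoring time $C$ take values in $[0,\infty)$. The recorded outcome is $\tilde Y=Y\wedge C$ together with $\Delta=\mathbf 1\{Y\le C\}$. Put
$$p_s=P(S=s\mid X),\qquad \pi_{s,a}=P(A=a\mid X,S=s),$$
$$\mathrm{CATE}(X,s)=\mathbb E[Y(1)-Y(0)\mid X,S=s].$$
All patients are trial-eligible, so $p_0>0$.

We write $P_{s,a}$ and $\mathbb E_{s,a}$ for probability and expectation given $(X,S=s,A=a)$, and call this conditioning a *cell*. The survival functions of $Y$ and $C$ in a cell are $\bar F_{s,a}$ and $\bar G_{s,a}$. Statements about cells hold for almost every value of $X$. We drop the subscripts when the cell is fixed.

**Validity and Censoring** We keep the numbering of Demirel et al. Each assumption is made for all $s,a\in\{0,1\}$.

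- **Assumption 1** (*Internal validity*). $Y(a)\perp A\mid X,S=s$; $\ Y=Y(a)$ on $\{A=a\}$; and $\pi_{s,a}>0$.
- **Assumption 2** (*External validity*). $Y(a)\perp S\mid X$, and $p_1>0$.
- **Assumption 3** (*Conditionally independent censoring*). $Y\perp C\mid X,S,A$.
- **Assumption 4** (*Support*). $\bar F_{s,a}(t)>0$ implies $\bar G_{s,a}(t)>0$.
- **Assumption 5** (*Global censoring*). $C\perp S\mid Y,X,A$.

By Assumption 1,
$$P_{s,a}(Y\in\cdot\,)=P_{s,a}(Y(a)\in\cdot\,)=P(Y(a)\in\cdot\mid X,S=s). \tag{1}$$
Under Assumption 2, the right side does not depend on $s$.

**The CDR Signal** Each cell has a working propensity $\hat\pi>0$ and working survival functions $\hat F,\hat G$. These are fixed and may be misspecified. Let $\hat\mu<\infty$ be the mean event time under $\hat F$, and let $\hat Q(t)$ be its conditional mean given survival past $t$. Set $\hat Q(t)=t$ where $\hat F(t)=0$. Then $\hat Q$ is finite and nondecreasing, so it is bounded on bounded intervals. With $\hat G(0-)=1$, define
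$$\psi^*_{s,a}=\frac{\Delta Y+(1-\Delta)\hat Q(C)}{\hat G(\tilde Y-)}-\int_{[0,\tilde Y)}\hat Q\;d(1/\hat G), \tag{2}$$
$$\psi^{\rm CDR}_{s,a}=\frac{\mathbf 1\{S=s\}}{p_s}\left(\hat\mu+\frac{\mathbf 1\{A=a\}}{\hat\pi}\big(\psi^*_{s,a}-\hat\mu\big)\right). \tag{3}$$
The study signals are $\psi^{\rm CDR}_s=\psi^{\rm CDR}_{s,1}-\psi^{\rm CDR}_{s,0}$, and the tested signal is $\psi^{\rm CDR}=\psi^{\rm CDR}_1-\psi^{\rm CDR}_0$. As in the original theorem, $p_s$ is the true selection probability.

For continuous $\hat G$ we have $d(1/\hat G)=d(1-\hat G)/\hat G^2$, so (2) is exactly the formula of Demirel et al. When $\hat G$ jumps, their formula can be biased if read literally (Appendix B), and (2) is the standard form that allows for jumps.

We take for granted, as the original statements do, that the signals and their expectations exist. Thus $\hat G(\tilde Y-)>0$ almost surely, and $Y$ and $\psi^*_{s,a}$ are integrable in each cell. Averaging (3) over $S$ and $A$ gives
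$$\mathbb E[\psi^{\rm CDR}_{s,a}\mid X]=\hat\mu+\frac{\pi}{\hat\pi}\big(\mathbb E_{s,a}\psi^*_{s,a}-\hat\mu\big). \tag{4}$$

## 3 CENSORED FALSIFICATION REVISITED

By (4), we only need to understand $\mathbb E_{s,a}\psi^*_{s,a}$. Under independent censoring it equals $\mathbb E_{s,a}Y$. Under global censoring it is the same for both values of $s$. Complete proofs are in Appendix A.

### 3.1 Falsification with Conditionally Independent Censoring

Fix a cell, and let $\tau\le\infty$ be the essential supremum of $Y$ there. Double robustness refers to the following two cases.

- **(F)** $\hat F=\bar F$, and $\hat G((C\wedge\tau)-)>0$ almost surely.
- **(G)** $\hat G=\bar G$, and $\bar G(Y-)>0$ almost surely.

The positivity clauses follow from Assumptions 3–4 and the existence of the signal, unless $\tau<\infty$ and $\hat G(\tau-)=0$. In that boundary situation, dropping either clause makes the theorem false. Appendix B proves both facts.

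Define the *running weight*
$$W(t)=\frac{\mathbf 1\{C>t\}}{\hat G(t)},\qquad W(0-)=1,$$
with $0/0=0$. It follows $1/\hat G$ until time $C$ and then drops to zero.

**Lemma 1.** *In each cell,*
$$\psi^*=Y+\int \mathbf 1\{Y>t\}\big(Y-\hat Q(t)\big)\,dW(t), \tag{5}$$
*where the integral is over $t\ge0$. Under Assumption 3, either (F) or (G) implies $\mathbb E_{s,a}\psi^*=\mathbb E_{s,a}Y$.*

The integrand in (5) depends only on $Y$, and it has mean zero if $\hat F$ is correct. The integrator depends only on $C$, and it has constant mean if $\hat G$ is correct. Independence lets us average either one while holding the other fixed.

**Theorem 1.** *Let Assumptions 1–4 hold. Suppose that each cell satisfies either (F), or (G) together with $\hat\pi=\pi$. Then*
$$\mathbb E[\psi^{\rm CDR}_{s,a}\mid X]=\mathbb E[Y(a)\mid X,S=s]\quad\text{for all } s,a.$$
*Consequently $\mathbb E[\psi^{\rm CDR}_s\mid X]=\mathrm{CATE}(X,0)$ for both $s$, and*
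$$\mathbb E[\psi^{\rm CDR}\mid X]=0.$$
*The condition $Y(a)\perp S\mid X$ may be weakened to $\mathrm{CATE}(X,0)=\mathrm{CATE}(X,1)$.*

We next turn the moment restriction into a test. Let $k$ be a measurable positive definite kernel with reproducing kernel Hilbert space $\mathcal F$. For a signal $\psi$, put $V=(\psi,X)$, and let $V',V_1,V_2,\dots$ be independent copies of $V$. Define $h(V,V')=\psi\,k(X,X')\,\psi'$ and
$$\mathbb M^2=\sup_{\|f\|_{\mathcal F}\le1}\big(\mathbb E[\psi f(X)]\big)^2,\qquad \hat{\mathbb M}^2_n=\frac1{n(n-1)}\sum_{i\ne j}h(V_i,V_j).$$
The definition of $\mathbb M^2$ presupposes that each $\psi f(X)$ is integrable.

**Theorem 2.** *Suppose that $\mathbb E h^2<\infty$.*

1. *If $\mathbb E[\psi\mid X]=0$, then $\mathbb M^2=0$. In particular, this holds for $\psi^{\rm CDR}$ in the setting of Theorem 1.*
2. *If $\mathbb M^2=0$, then $n\hat{\mathbb M}_n^2\xrightarrow{d}\sum_j\lambda_j(Z_j^2-1)$. Here the $Z_j$ are independent standard normals, and the $\lambda_j$ are the eigenvalues of the integral operator with kernel $h$ on $L^2(P_V)$.*
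3. *If $\mathbb M^2\neq0$, then $\sqrt n(\hat{\mathbb M}_n^2-\mathbb M^2)\xrightarrow{d}\mathcal N(0,4\sigma^2)$, where $\sigma^2=\operatorname{Var}\big(\mathbb E[h(V,V')\mid V]\big)$.*

We use the normalization of Hussain et al. (2023, Theorem 3.1). The restatement in Demirel et al. calls the supremum $\mathbb M$ and omits the factor $n$ in part 2, which we read as misprints. Their further conditions on $k$ are not needed for these conclusions.

### 3.2 Falsification with Global Censoring

We now drop Assumptions 3 and 4, so $Y$ and $C$ may be dependent. By validity, the two studies share the law of $Y$. By global censoring, they share the law of $C$ given $Y$.

**Theorem 3.** *Under Assumptions 1, 2 and 5, the pair $(Y,C)$ has the same law under $P_{0,a}$ and $P_{1,a}$, for each $a$. Consequently,*
$$\mathbb E[\psi^{\rm CDR}\mid X]=0$$
*when the true nuisance functions are used. More generally, this holds whenever $\hat\pi=\pi$ and the working curves $\hat F_{s,a},\hat G_{s,a}$ do not depend on $s$.*

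Theorem 2 therefore applies under this mechanism too. The proof does not use the form of (2), so it also covers the original formula read literally, with or without jumps. Replacing $\psi^*$ by $\tilde Y$ and $\hat\mu$ by $0$ gives Theorem 5 of Demirel et al.

The last sentence of Theorem 3 is useful because dependent censoring generally leaves $\bar F$ and $\bar G$ unidentified. They may be replaced by any curves computed by a common rule from the law of $(\tilde Y,\Delta)$ in each cell, provided that the resulting signal is defined and integrable.

## 4 RELATED WORK IN SURVIVAL ANALYSIS

Augmented inverse weighting for censored data goes back to Robins and Rotnitzky (1992). The unbiasedness asserted in Lemma 1 is due, for continuous distributions, to Rubin and van der Laan (2007).

The closest antecedent of (5) is the Robins–Rotnitzky identity, which writes an inverse censoring weight as one minus an integral against the censoring martingale $M_C$. See Tsiatis (2006, Lemma 10.4), and Luo and Xu (2022, Appendix B), whose proof of double robustness begins by deriving it. In that notation $dW=-dM_C/\hat G$ before the event time. So (5) rearranges a known representation, and we do not claim the algebra as new.

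The simplification comes from leaving $dW$ unexpanded. The Robins–Rotnitzky identity then says only that $W$ is its initial value plus its increments. The martingale property is replaced by $P(C>t)/\bar G(t)=1$. Ties need no separate treatment, whereas the martingale approach requires a modified at-risk process (Baer and Strawderman, 2024).

Product formulas for the bias are also known. Westling et al. (2024) give one for treatment-specific survival curves. Sandqvist (2024, Theorem 2.1) expresses the bias as an integral of a regression error times a hazard error, and treats jumps in a way equivalent to (2). That theorem covers general censored processes, which ours does not. It assumes censoring densities with respect to a reference measure, a finite horizon, and a uniform positivity bound. Lemma 1 needs none of these, which matters here because Assumption 4 allows unbounded event times and unbounded weights.

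The proof of Theorem 2 follows Hoeffding (1948) and Serfling (1980, Section 5.5), with the Hilbert space description of $\mathbb M^2$ from Muandet et al. (2020).

## 5 CONCLUSION

Under independent censoring, the error of the CDR signal is an integral that separates the event time from the censoring time. Under global censoring, the studies have the same outcome and censoring law within each treatment arm, given the covariates. Each fact gives the moment restriction in a few lines, and the limit laws then follow from the classical U-statistic argument.

# Appendix

## A PROOFS

### A.1 Lemma 1

We have $dW=d(1/\hat G)$ before $C$, a jump of $-1/\hat G(C-)$ at $C$, and $dW=0$ afterwards. Also $W(Y-)=\Delta/\hat G(\tilde Y-)$. Hence (2) reads
$$\psi^*=Y\,W(Y-)-\int_{[0,Y)}\hat Q\,dW .$$
Substituting $W(Y-)=1+\int_{[0,Y)}dW$ gives (5). It remains to show that the integral in (5) has mean zero given $C$, or given $Y$. All expectations below are taken within the cell.

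*Case (F).* Condition on $C$, which leaves the law of $Y$ unchanged. Then $dW$ is a fixed signed measure on $[0,\tau)$, with total variation at most $2/\hat G((C\wedge\tau)-)<\infty$. For each $t<\tau$ we have $\hat Q(t)=\mathbb E[Y\mid Y>t]$, so the integrand has mean zero and absolute mean at most $2\,\mathbb EY$. By Fubini's theorem, the integral has mean zero.

*Case (G).* Condition on $Y=y$, which leaves the law of $C$ unchanged. On $[0,y)$ the integrand is a fixed bounded function, and $dW$ has total variation at most $2/\bar G(y-)<\infty$. The mean measure $B\mapsto\mathbb E\int_B dW$ gives each interval $[0,t]$, $t<y$, the mass $\mathbb EW(t)-1=0$. It is therefore the zero measure, and the integral has mean zero. ∎

### A.2 Theorem 1

Put $\mu=\mathbb E_{s,a}Y$. By (4) and Lemma 1,
$$\mathbb E[\psi^{\rm CDR}_{s,a}\mid X]=\mu+\Big(\frac\pi{\hat\pi}-1\Big)(\mu-\hat\mu).$$
Either $\hat\mu=\mu$ or $\hat\pi=\pi$, so the product vanishes. By (1), $\mu=\mathbb E[Y(a)\mid X,S=s]$. Subtracting the two arms gives $\mathbb E[\psi_s^{\rm CDR}\mid X]=\mathrm{CATE}(X,s)$. This does not depend on $s$, by Assumption 2 or its stated weakening. ∎

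### A.3 Theorem 2

*Part 1.* Norm convergence in $\mathcal F$ implies pointwise convergence. So the linear map $f\mapsto\psi f(X)$ from $\mathcal F$ to $L^1$ has closed graph, and is bounded. The Riesz theorem gives $m\in\mathcal F$ with $\langle m,f\rangle=\mathbb E[\psi f(X)]$ for all $f$. Thus $\mathbb M^2=\|m\|^2$, and $\mathbb E[\psi\mid X]=0$ forces $m=0$.

*Two facts for the limit laws.* Taking $f=k(\cdot,x)$ and then $f=m$ gives
$$b(V):=\mathbb E[h(V,V')\mid V]=\psi\,m(X),\qquad \mathbb E\,b(V)=\mathbb M^2 .$$
By Jensen's inequality, $b$ is square integrable.

Next, let $U_n(g)$ be the average of $g(V_i,V_j)$ over $i\ne j$, so that $\hat{\mathbb M}_n^2=U_n(h)$. Suppose that $g$ is symmetric and square integrable, with $\mathbb E[g(V,V')\mid V]=0$. Terms from different unordered pairs are then orthogonal, so
$$\mathbb E\big[(nU_n(g))^2\big]=\frac{2n}{n-1}\,\mathbb Eg^2\le4\,\mathbb Eg^2. \tag{6}$$

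*Part 2.* Here $m=0$, so $b=0$. The spectral theorem for symmetric square-integrable kernels gives $h=\sum_j\lambda_j\,e_j\otimes e_j$ in $L^2$, with orthonormal $e_j$, nonzero $\lambda_j$, and $\sum_j\lambda_j^2<\infty$. Each $e_j$ is centered, because $\lambda_j\mathbb Ee_j=\mathbb E[b\,e_j]=0$.

Let $h_J$ be the sum of the first $J$ terms. The central limit theorem and the law of large numbers give
$$nU_n(h_J)=\frac n{n-1}\sum_{j\le J}\lambda_j\bigg[\Big(\frac1{\sqrt n}\sum_ie_j(V_i)\Big)^2-\frac1n\sum_ie_j(V_i)^2\bigg]\xrightarrow{d}\sum_{j\le J}\lambda_j(Z_j^2-1).$$
By (6), $nU_n(h-h_J)$ has second moment at most $4\sum_{j>J}\lambda_j^2$, uniformly in $n$. The same bound holds for $\sum_{j>J}\lambda_j(Z_j^2-1)$. The claim follows by testing against bounded Lipschitz functions and letting $n\to\infty$, then $J\to\infty$.

*Part 3.* Apply (6) to $g=h-b(V)-b(V')+\mathbb M^2$. In the identity
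$$\sqrt n\big(\hat{\mathbb M}^2_n-\mathbb M^2\big)=\frac2{\sqrt n}\sum_i\big(b(V_i)-\mathbb M^2\big)+\sqrt n\,U_n(g),$$
the last term tends to zero in $L^2$. The first term on the right converges in law to $\mathcal N(0,4\sigma^2)$. ∎

### A.4 Theorem 3

Factor the joint law as
$$P_{s,a}(Y\in dy,\,C\in dc)=P_{s,a}(Y\in dy)\;P_{s,a}(C\in dc\mid Y=y).$$
The first factor does not depend on $s$, by (1) and Assumption 2. Neither does the second, by Assumption 5. So the joint laws agree, and in particular the true curves $\bar F_{s,a},\bar G_{s,a}$ do not depend on $s$.

For these curves, or any others shared by the two studies, $\psi^*_{0,a}$ and $\psi^*_{1,a}$ are the same function of $(Y,C)$. Hence $\mathbb E_{0,a}\psi^*_{0,a}=\mathbb E_{1,a}\psi^*_{1,a}$. Since $\hat\pi=\pi$, equation (4) gives $\mathbb E[\psi^{\rm CDR}_{0,a}\mid X]=\mathbb E[\psi^{\rm CDR}_{1,a}\mid X]$ for both $a$. ∎

## B BOUNDARY CASES

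This appendix justifies the conventions in (2), (F) and (G). It is not used in Appendix A.

### B.1 When the Positivity Clauses Are Automatic

Let Assumptions 3–4 hold, and suppose that $\tau=\infty$ or $\hat G(\tau-)>0$. This supposition already covers the event $\{Y=\tau\}$ in (G) and the event $\{C\ge\tau\}$ in (F).

For (G), on $\{Y<\tau\}$ we have $\bar F(Y)>0$. Assumption 4 then gives $\bar G(Y-)\ge\bar G(Y)>0$.

For (F), existence of the signal and independence give
$$0=P\big(C<Y,\ \hat G(C-)=0\big)=\mathbb E\big[\bar F(C)\,\mathbf 1\{\hat G(C-)=0\}\big].$$
Since $\bar F>0$ below $\tau$, we have $\hat G(C-)>0$ almost surely on $\{C<\tau\}$.

### B.2 Why the Conventions Are Needed

Each example satisfies Assumptions 3–4 and has one correct working curve.

**Jumps.** The formula of Demirel et al., read literally, is
$$\frac{\Delta Y}{\hat G(Y)}+\frac{(1-\Delta)\hat Q(C)}{\hat G(C)}-\int_{-\infty}^{\tilde Y}\frac{\hat Q}{\hat G^2}\,d(1-\hat G).$$
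Take $Y\equiv1$, $C\equiv2$, and $\hat F=\bar F$. Let the working censoring law put mass $1/2$ at each of $1/2$ and $3$. The display equals $2-2=0$, whereas (2) gives the correct value $1$.

**The clause in (G).** Take $Y\equiv1$, $C$ uniform on $[0,1]$, and $\hat G=\bar G$. Let the working event-time law be a point mass at $2$. Almost every patient is censored, and
$$\psi^*=\frac2{1-C}-2\Big(\frac1{1-C}-1\Big)=2\ne\mathbb EY.$$

**The clause in (F).** Take $Y$ uniform on $[0,1]$, $C\equiv2$, $\hat F=\bar F$, and $\hat G(t)=(1-t)^2$ on $[0,1]$. Then $\hat Q(t)=(1+t)/2$, and
$$\psi^*=\frac Y{(1-Y)^2}-\int_0^Y\frac{1+t}{(1-t)^3}\,dt=0\ne\mathbb EY.$$

To turn any of these into a failure of the moment restriction, use the same true law and the true propensity in all four cells. Use the stated working curves in one cell and the true curves in the other three. Assumptions 1–4 then hold, but (4) gives $\mathbb E[\psi^{\rm CDR}\mid X]\ne0$.
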